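# Atomic Criteria for Blind Deconvolution of Band-Limited Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider blind deconvolution of an unknown stable linear time-invariant channel that may suppress whole frequency bands. The input is i.i.d. with finite non-zero variance. Let $B$ be the fraction of frequencies that the channel passes, and let $\rho$ be the mass of the non-atomic part of the input distribution. We propose criteria that depend only on the sizes of the atoms of one equalized symbol. They are maximized over all stationary finite-variance sequences that reproduce the observations through some stable filter. We prove that if $\rho<B$, every maximizer equals the input up to a gain, a delay and a constant offset. In particular, a discrete input is recovered from an arbitrarily narrow band.

The threshold cannot be raised. If the absolutely continuous part of the input distribution (on the line for real systems, on the plane for complex ones) has mass greater than $B$, recovery is impossible even with a known channel. For $\rho<B$, a known input distribution and a known compact class of channels, we also give a finite-record estimator that is consistent and stable under small noise. No efficient algorithm is claimed.

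## I. Introduction

Seismic wavelets, telephone lines and underwater acoustic links pass only part of the frequency axis, and they are often unknown to the receiver. The usual model is $y=h*a$, where $a$ is an independent identically distributed (i.i.d.) sequence and $h$ is a stable filter with transfer function $H$. Blind deconvolution asks for $a$ given $y$ alone. The classical theory searches for a linear inverse of $H$. When $H$ vanishes on a band there is no such inverse, and the receiver must find the channel and restore the lost band at the same time.

Benveniste, Goursat and Ruget [2] showed that, for a non-Gaussian input, a linear equalizer has succeeded once a single output symbol has the input distribution. Donoho [3] obtained a broad class of criteria of this marginal type. Shalvi and Weinstein [1] reduced the condition to the variance and one non-zero higher cumulant. Their criteria serve discrete and continuous inputs alike, but they assume that $H$ has no zeros. Invertibility conditions also underlie the uniqueness theorem of Cheng [4], the method of Gamboa and Gassiat [5] for finite alphabets, and that of Sun and Donoho [6] for Bernoulli–Gaussian inputs. Other blind results use a short filter with a very sparse input [7], or subspace and dictionary constraints [8].

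For a known low-pass channel, Donoho [9] and Candès and Fernandez-Granda [10] recover spike trains under local density or separation conditions. Wu and Verdú [11] showed that a discrete–continuous mixture needs $\rho$ linear measurements per symbol, where $\rho$ is the weight of the continuous part. Their measurement matrix is generic and is known to the decoder.

In this paper we show that the same rate is attained blindly, and by every stable channel. For an input of finite non-zero variance and a passband of measure $B>\rho$, we give marginal criteria whose only maximizers, over a class that includes nonlinear equalizers, are the desired responses (Theorem 1). The criteria use no knowledge of the channel or of the input distribution. It follows that the principle of [2] holds in this range for non-invertible channels. Theorem 2 shows that the threshold is sharp for distributions without a singular continuous part. We then treat finite records and additive noise, when the input distribution and a compact class of channels are given.

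## II. Mathematical Preliminaries

Sequences are indexed by $\mathbb Z$ and may be complex, and $j=\sqrt{-1}$. We write $|F|$ for the normalized Lebesgue measure of a set $F$ of frequencies in $\mathbb R/2\pi\mathbb Z$. If $u$ has polynomial growth, then $\hat u(\omega)=\sum u_ne^{-jn\omega}$ is a distribution, and its support is the spectrum $\operatorname{sp}u$. Modulation is denoted by $(M_\theta u)_n=e^{jn\theta}u_n$.

Stationarity is meant in the strict sense and does not include ergodicity. Densities are computed over the intervals $[-\ell,\ell]$. A Bernoulli($\rho$) set contains each integer independently with probability $\rho$.

We use the following standard properties.

**(p.1)** A stationary sequence of finite variance is almost surely (a.s.) $O(|n|^{1/2})$. If its uncentered spectral measure vanishes on an open set $F$, then a.s. it has no spectrum in $F$. (See [12, Theorem 1]; a random sign makes the mean zero.)

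**(p.2)** $\operatorname{sp}(\bar fu)\subset\operatorname{sp}u-\operatorname{sp}f$. Hence, for a compact subset $K$ of an open set $F$, there is $\eta\in(0,1)$ with the following property: if $\operatorname{sp}f\subset K$ and $u$ has no spectrum in $F$, then $\bar fu$ has no spectrum in $(-\eta,\eta)$.

**(p.3)** Given a stationary process, consider the uniformly bounded random operators on $\ell^2$ that are covariant, meaning that shifting the process conjugates the operator by the shift. They form a von Neumann algebra with the faithful normal trace $\tau(A)=E\langle A\delta_0,\delta_0\rangle$. A covariant closed subspace $W$ with orthogonal projection $R$ has dimension $\dim W=\tau(R)$, and
$$\dim(W\cap W')+\dim\overline{W+W'}=\dim W+\dim W'.$$
Nested subspaces of equal dimension coincide a.s. If a covariant operator $A$ is injective on $W$, then $\dim\overline{AW}=\dim W$. See [14, Ch. V].

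Let $V_F$ be the space of $f\in\ell^2$ with $\hat f=0$ a.e. outside $F$. For $\Gamma\subset\mathbb Z$ put
$$W_F(\Gamma)=\{f\in V_F:\ f_n=0\text{ for all }n\in\Gamma\}.$$
We have $\dim V_F=|F|$, and $\dim\ell^2(\Gamma)=P(0\in\Gamma)$ for a stationary random set $\Gamma$. So for jointly stationary sets $\Gamma'\subset\Gamma$, property (p.3) gives
$$\dim W_F(\Gamma)\ge\dim W_F(\Gamma')-P(0\in\Gamma\setminus\Gamma'),\qquad \dim W_F(\Gamma)\ge|F|-P(0\in\Gamma).\tag{1}$$

The first lemma adapts the prediction lemma of Borichev, Sodin and Weiss [12], which goes back to Szegő, so that a small fraction of the samples may be missing.

**Lemma 1.** For each $\eta\in(0,1)$ there are $\varepsilon_0,\kappa,C>0$ with the following property. For every $L$ and every $Z\subset\{1,\dots,L\}$ with $\#Z\le\varepsilon_0L$, there are coefficients $q_0=1,q_1,\dots,q_L$, vanishing on $Z$, such that
$$\Big|\sum_{k=0}^Lq_ku_{n\pm k}\Big|\le Ce^{-\kappa L}\sup_m\frac{|u_{n+m}|}{1+|m|}\tag{2}$$
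for all $n$ and all $u$ with no spectrum in $(-\eta,\eta)$.

**Proof:** By translation and reflection we may take $n=0$ and the plus sign. Let $I=[\eta/2,2\pi-\eta/2]$. Runge's theorem, applied to $1/x$ on an arc, gives a polynomial $Q_0$ with $Q_0(0)=1$ and $|Q_0(e^{j\omega})|\le1/4$ on $I$. The bound $1/2$ then holds for complex $\omega$ within some distance $r$ of $I$. Put
$$N=\lfloor L/\deg Q_0\rfloor,\qquad Q=Q_0^N=\sum_kb_kx^k,\qquad q_k=b_k\prod_{i\in Z}(1-k/i).$$
Then
$$\psi(\omega)=\sum_kq_ke^{jk\omega}=\sum_m\sigma_m\Big(j\frac d{d\omega}\Big)^mQ(e^{j\omega}),$$
where $\sigma_m$ is the $m$-th elementary symmetric function of the numbers $1/i$, $i\in Z$. The elements of $Z$ are distinct positive integers, so $\sigma_m\le\binom{\#Z}m/m!$.

Cauchy's estimates give $|\psi|\le(1+2/r)^{\#Z}2^{-N}$ within distance $r/2$ of $I$. If $\varepsilon_0$ is small, $\psi$ and its first three derivatives are therefore $O(e^{-\kappa L})$ on $I$. Let $\chi$ be smooth, supported in $I$, and equal to 1 near $[\eta,2\pi-\eta]$. The distribution $\hat u$ takes the same value on $\psi$ and on $\chi\psi$. The Fourier coefficients of $\chi\psi$ are $O(e^{-\kappa L}(1+|m|)^{-3})$, which gives (2). Q.E.D.

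**Lemma 2.** Let $F$ be open and $\mathcal X\subset\mathbb C$ countable. Fix sequences $t$ and $w$ of growth $O(|n|^{1/2})$ with $\operatorname{sp}w\subset F$, and put $\Gamma=\{n:w_n=0\}$. Suppose that the upper density of $\{n:0<|w_n|<\gamma\}$ tends to 0 with $\gamma$. Let $\mathcal U$ be the set of sequences $u=O(|n|^{1/2})$ such that:

- $u-t$ has no spectrum in $F$;
- $u_n\in\mathcal X$ for $n\notin\Gamma$;
- the upper density of $\{n\notin\Gamma:u_n\notin\mathcal X'\}$ can be made arbitrarily small with a finite $\mathcal X'\subset\mathcal X$.

Then the members of $\mathcal U$ have only countably many distinct restrictions to $\mathbb Z\setminus\Gamma$.

**Proof:** Take $\eta$ from (p.2) with $K=\operatorname{sp}w$, and the constants of Lemma 1. Call $n\notin\Gamma$ *bad* for $u$ if $|w_n|<\gamma$ or $u_n\notin\mathcal X'$. Each $u\in\mathcal U$ admits a finite $\mathcal X'$, a rational $\gamma>0$ and integers $M,\ell_0$ such that $|w_nu_n|\le M(1+|n|)$ for all $n$, and $[-\ell,\ell]$ contains at most $\varepsilon_0\ell/4$ bad sites for all $\ell\ge\ell_0$.

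There are countably many choices of these data, so fix one. Let $d>0$ be a lower bound for the distances between distinct points of $\mathcal X'$. Choose $\ell_1\ge\ell_0$ so that $2CM(1+\ell)e^{-\kappa\ell}<\gamma d$ for $\ell\ge\ell_1$.

Suppose that $u$ and $u'$ share these data and agree on $[-\ell_1,\ell_1]\setminus\Gamma$. The sequence $v=\bar w(u-u')$ has no spectrum in $(-\eta,\eta)$. We claim that $v_n=0$ whenever $n$ is bad for neither sequence, and argue by induction on $\ell=|n|>\ell_1$. Among the $\ell$ sites from 0 up to, but excluding, $n$, at most $\varepsilon_0\ell/2$ carry a non-zero value of $v$. Lemma 1 with $L=\ell$ gives $|v_n|<\gamma d$, which forces $v_n=0$.

Now fix any $n$. For large $L$, at most $\varepsilon_0L$ of $v_{n+1},\dots,v_{n+L}$ are non-zero. Letting $L\to\infty$ in (2) gives $v_n=0$. Thus $u$ is determined off $\Gamma$ by the chosen data and finitely many elements of $\mathcal X$. Q.E.D.

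The next lemma is a completeness statement for random exponentials. Lyons [13] proved such a statement for determinantal sets.

**Lemma 3.** Let $\Gamma$ be Bernoulli($\rho$) with $\rho<1$, and let $F$ be open.

(a) If $|F|>\rho$, then a.s. for every $n$ there is $f\in\ell^2$ with $\operatorname{sp}f\subset F$, $f_n\ne0$, and $f=0$ on $\Gamma\setminus\{n\}$.

(b) If $|F|>\rho$, then a.s. every sequence of polynomial growth that is supported on $\Gamma$ and has no spectrum in $F$ is zero.

(c) $\dim W_F(\Gamma)=(|F|-\rho)_+$.

**Proof:** Suppose $f$ satisfies (a) for $n=0$, and let $m\ne0$. For small $\theta\ne0$ the sequence
$$f-e^{-jm\theta}M_\theta f\tag{3}$$
also satisfies (a) for $n=0$, and in addition it vanishes at $m$. The existence of $f$ is thus unaffected by changing $\Gamma$ at finitely many sites, so its probability is 0 or 1. If it were 0, stationarity would give $W_K(\Gamma)=\{0\}$ for every compact $K\subset F$. This contradicts (1) when $|K|>\rho$, and (a) follows.

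Let $u$ be as in (b) and $f$ as in (a). The sequence $\bar fu$ is supported on $\{n\}$, and by (p.2) its spectrum is not the whole circle. Hence $u_n=0$.

The orthogonal complement of $W_F(\Gamma)$ is the closure of $V_{F^c}+\ell^2(\Gamma)$. If $|F|>\rho$, the two summands intersect trivially by (b), and (p.3) gives (c). If $|F|\le\rho$, enlarge $F$ to open sets whose measures decrease to $\rho$. Q.E.D.

A stationary sequence with a spectral gap and a uniformly discrete set of values is periodic [12]. We need a version that allows any countable set of values, and arbitrary values on a Bernoulli set.

**Lemma 4.** Let $\Lambda$ be Bernoulli($\rho$), and let $F$ be open with $|F|>\rho$. Let $D$ be jointly stationary with $\Lambda$, of finite variance, and a.s. without spectrum in $F$. Suppose that $D_n$ lies in a fixed countable set whenever $n\notin\Lambda$. Then the law of the sequence $D$ is carried by countably many periodic sequences.

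**Proof:** Let $\Xi$ be Bernoulli($\varepsilon$), independent of $(\Lambda,D)$, and put $\Gamma=\Lambda\cup\Xi$. Choose $\varepsilon>0$ and an open set $F'$ with closure in $F$ so that $P(0\in\Gamma)<|F'|$.

Given $\Gamma$, draw independently of $D$ a complex Gaussian sequence $w$ whose covariance is the projection onto $W_{F'}(\Gamma)$. It is stationary with spectral density at most $1_{F'}$, so $\operatorname{sp}w\subset F$. By Lemma 3(a), its zero set is exactly $\Gamma$. By the ergodic theorem, the hypotheses of Lemma 2 hold a.s. with $t=0$, and $D\in\mathcal U$. By Lemma 3(b), members of $\mathcal U$ that agree off $\Gamma$ coincide. So $\mathcal U$ is countable, and the conditional law of $D$ given $\Gamma$ is purely atomic.

Suppose that the unconditional law of $D$ has a non-atomic part of mass $\beta>0$. Split that part into $N$ sets of equal mass. Let $X\in\{0,\dots,N\}$ record which set contains $D$, with $X=0$ on the atoms. Its entropy satisfies $\operatorname{Ent}(X)\ge\beta\log N$.

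Under a fixed purely atomic law, every partition into $N+1$ sets has entropy $o(\log N)$, uniformly in the partition. Bounded convergence therefore gives $\operatorname{Ent}(X\mid\Gamma)=o(\log N)$.

For a lower bound we use the usual Han–Shearer argument. Enumerate the sites, and let $\lambda_i$ indicate whether the $i$-th site lies in $\Lambda$. Since the $\lambda_i$ are independent, the chain rule for mutual information gives, for any fixed index set $S$,
$$I\big(X;(\lambda_i)_{i\in S}\big)\le\sum_{i\in S}I(X;\lambda_i\mid\lambda_1,\dots,\lambda_{i-1}).$$
The set $\Gamma$ is determined by $\Xi$ and $\Lambda\setminus\Xi$. Taking for $S$ the sites outside $\Xi$ and averaging, we get
$$I(X;\Gamma)\le(1-\varepsilon)I(X;\Lambda)\le(1-\varepsilon)\operatorname{Ent}(X).$$
Thus $\operatorname{Ent}(X\mid\Gamma)\ge\varepsilon\beta\log N$, a contradiction.

The law of $D$ is therefore purely atomic. As in [12], the shift permutes the finitely many atoms of any given mass, so each atom is periodic. Q.E.D.

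The last preliminary says that side information from a finite alphabet cannot reveal continuous symbols.

**Lemma 5.** Let $a$ be i.i.d. with law $\mu$, and let $\Lambda$ be the set of $n$ for which $a_n$ is not an atom of $\mu$. Let $\zeta$ be a finite-valued sequence jointly stationary with $a$. Let $S$ be the set of $n$ for which $\zeta_n$ lies in a given subset of its alphabet. If $a_0$ is a.s. a function of $\zeta$ and $(a_n1_{n\notin S})_n$, then $P(0\in S\cap\Lambda)=0$.

**Proof:** Suppose that this probability is $\beta>0$, and let $\nu$ be the size of the alphabet. Choose $K$ with $2\nu K^{-\beta/2}<1$. Split the complement of the atoms of $\mu$ into $K$ cells of $\mu$-mass at most $1/K$.

By martingale convergence, for some $r$ there is a rule that guesses a cell from $(\zeta_n,a_n1_{n\notin S})_{|n|\le r}$ and satisfies
$$P(0\in S,\ a_0\text{ lies in the guessed cell})\ge3\beta/4.$$
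Count the shifts of this event that occur at times $1,\dots,N$. The count is at most $N$ and has mean at least $3\beta N/4$. So it is at least $\beta N/2$ with probability at least $\beta/4$.

Now replace $\zeta$ on $[1-r,N+r]$ by a fixed word. Then $S$ is fixed, and the guesses are independent of $(a_n)_{n\in S}$. The resulting count reaches $\beta N/2$ with probability at most $2^NK^{-\beta N/2}$. Summing over all words gives $\beta/4\le\nu^{N+2r}2^NK^{-\beta N/2}$, which is false for large $N$. Q.E.D.

## III. Development of the Criteria

We work under three assumptions.

(i) The input $a_n$ is i.i.d., real or complex, with a law $\mu$ of finite non-zero variance. The times at which $a_n$ is not an atom of $\mu$ form a Bernoulli($\rho$) set $\Lambda$.

(ii) The channel is stable, that is $h\in\ell^1$, and $y=h*a$. Its passband is the open set $\Omega=\{H\ne0\}$, where $H=\hat h$. We put $B=|\Omega|$.

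(iii) The equalizer output $z$ is jointly stationary with $a$, has finite variance, and explains the observations:
$$y=g*z\quad\text{for some non-random }g\in\ell^1.\tag{4}$$

We call such a $z$ *admissible*. It need not be i.i.d., ergodic, or linear in $y$. The input itself is admissible, and so is the output of any stable linear equalizer with a stable inverse. The class can be described from $y$ alone, since a sequence jointly stationary with $y$ can be coupled with $a$ conditionally independently given $y$.

Fix an admissible $z$ and let $G=\hat g$. The spectral measure of $y$ has a positive density on $\Omega$, and by (4) it vanishes on $\{G=0\}$. Hence the open set $\Omega_0=\Omega\cap\{G\ne0\}$ has measure $B$. On $\Omega_0$ the combined channel–equalizer response
$$T=H/G$$
is continuous and has no zeros. We write $F\Subset\Omega_0$ when $F$ is open and its closure lies in $\Omega_0$.

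For such an $F$ there is $t\in\ell^1$ with $\hat t=T$ on $F$. Indeed, by Wiener's lemma we may take $\hat t=H\bar G/(|G|^2+\chi)$, where $\chi\ge0$ is smooth, zero on $F$, and positive at the zeros of $G$. For every $t\in\ell^1$ with $\hat t=T$ on $F$, the identity $g*(z-t*a)=(h-g*t)*a$ and (p.1) show that
$$z-t*a\ \text{ has no spectrum in }F\quad\text{a.s.}\tag{5}$$

The following relation takes the place of the input–output formula for cumulants in [1]. Functions of $\omega$ act on $V_F$ as Fourier multipliers.

**Lemma 6.** Let $\mathcal X'$ be a finite set, $\Gamma=\{n:z_n\notin\mathcal X'\}$, and $F\Subset\Omega_0$. Then a.s.
$$\bar T\,W_F(\Gamma)\subset W_F(\Lambda).\tag{6}$$

**Proof:** Choose $F_1\Subset\Omega_0$ containing the closure of $F$, and $t\in\ell^1$ with $\hat t=T$ on $F_1$. Take $\eta$ from (p.2) for these two sets. Let $R$ be the projection onto $W_F(\Gamma)$. Since $(\bar Tf)_n=\langle f,t_{\cdot-n}\rangle$ for $f\in V_F$, it suffices to show that $Rt=0$ a.s. on $\{0\in\Lambda\}$.

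Let $\varphi$ be a sequence whose transform is smooth and compactly supported in $(-\eta,\eta)$. Below, products of sequences are termwise. The numbers $b_n=\|\varphi\,t_{\cdot-n}\|_2$ are summable. Given $\gamma>0$, choose $m$ with $\sum_{n\in m\mathbb Z\setminus\{0\}}b_n<\gamma$. Let $U$ be uniform modulo $m$ and independent of $(a,z)$, and put
$$S=\{n\in U+m\mathbb Z:\ \|R(\varphi t)_{\cdot-n}\|_2\ge\gamma\}.$$
Let $\zeta_n$ record whether $n\in S$, whether $n\in\Gamma$, and the value of $z_n$ when $n\notin\Gamma$. This is a finite-valued stationary sequence.

Draw a conditionally independent copy $(a',z')$ of $(a,z)$, given $\zeta$ and $(a_n1_{n\notin S})_n$. Then $\Delta=a-a'$ is stationary and supported on $S$, while $z-z'$ is supported on $\Gamma$. By (5), $z-z'-t*\Delta$ has no spectrum in $F_1$.

For every $f\in W_F(\Gamma)$ we have $\bar f(z-z')=0$, so $\bar f\,(t*\Delta)$ has no spectrum in $(-\eta,\eta)$. Therefore $\sum_n\varphi_n\bar f_n(t*\Delta)_n=0$. This says that
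$$\sum_n\Delta_n\,R(\varphi\,t_{\cdot-n})=0,$$
and the series converges absolutely a.s. If $\Delta_0\ne0$, then $0\in S\subset m\mathbb Z$. In all cases, therefore,
$$\gamma|\Delta_0|\le\sum_{n\in m\mathbb Z\setminus\{0\}}b_n|\Delta_n|.$$
Taking expectations gives $\Delta_0=0$.

A variable that equals its conditionally independent copy is a function of the conditioning data. Lemma 5 thus gives $P(0\in S\cap\Lambda)=0$. Since $U$ is independent and $\gamma$ is arbitrary, $R(\varphi t)=0$ a.s. on $\{0\in\Lambda\}$. Finally let $\hat\varphi$ run through an approximate identity, so that $\varphi t\to t$ in $\ell^2$. Q.E.D.

For a random variable $x$ and $p\ge1$, define
$$A_p(x)=\sum_vP(x=v)^p,\tag{7}$$
where the sum runs over the atoms of $x$. Thus $A_1(a_0)=1-\rho$, and $A_2(x)$ is the probability that two independent copies of $x$ coincide.

**Theorem 1.** Assume (i) and (ii) with $\rho<B$. Let $z$ be admissible and let $p>1$. Then
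$$A_1(z_0)\le A_1(a_0).\tag{8}$$
If equality holds in (8), then
$$A_p(z_0)\le A_p(a_0).\tag{9}$$
Equality holds in both if and only if
$$z_n=c\,a_{n-k}+b\quad\text{for all }n,\text{ a.s.},\tag{10}$$
for a fixed integer $k$ and constants $c\ne0$ and $b$.

**Proof:** Let $\Lambda'$ be the set of times at which $z_n$ is not an atom of its law, and let $\rho'=P(0\in\Lambda')$. Let finite sets $\mathcal X_i$ increase to the set of these atoms. Then $\Gamma_i=\{n:z_n\notin\mathcal X_i\}$ decreases to $\Lambda'$.

*Step 1: inequality (8).* Take $F\Subset\Omega_0$ with $|F|>\rho$. The multiplier $\bar T$ is boundedly invertible on $V_F$. By (1), (6) and Lemma 3(c),
$$|F|-P(0\in\Gamma_i)\le\dim W_F(\Gamma_i)\le\dim W_F(\Lambda)=|F|-\rho.$$
Letting $i\to\infty$ gives $\rho'\ge\rho$, which is (8).

From now on suppose $\rho'=\rho$. In Steps 2 and 3 we show that
$$z=s*a+D,\tag{11}$$
where $s\ne0$ is non-random and finitely supported, and $D$ takes its values among countably many periodic sequences. When $\rho>0$, the filter $s$ will have a single tap.

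*Step 2: the case $\rho>0$.* By (1) and (p.3), the union of the spaces $W_F(\Gamma_i)$ is dense in $W_F(\Lambda')$. Hence $\bar TW_F(\Lambda')\subset W_F(\Lambda)$. The left side has dimension at least $|F|-\rho$, so
$$\bar T\,W_F(\Lambda')=W_F(\Lambda)\quad\text{a.s.}\tag{12}$$
This holds for each $F\Subset\Omega_0$ with $|F|>\rho$. Fix one such $F$.

We claim that a non-random bounded continuous multiplier $m$ on $F$ that maps $W_F(\Lambda)$ into itself is constant. Extend $m$ by zero, and let $R$ be the projection onto $W_F(\Lambda)$, so that $(1-R)mR=0$. The trace property gives
$$\tau\big(Rm(1-R)\bar mR\big)=\tau(R\bar mmR)-\tau(R\bar mRmR)=\tau\big(R\bar m(1-R)mR\big)=0.$$
So $Rm(1-R)=0$ as well. Thus $R$ commutes with $m$, and hence with its spectral projections.

If $m$ is not constant, choose a circle in $\mathbb C$ that separates two of its values and whose preimage in $F$ has measure zero. The preimages $F_1,F_2$ of its inside and outside are non-empty open sets, and $W_F(\Lambda)=W_{F_1}(\Lambda)\oplus W_{F_2}(\Lambda)$. By Lemma 3(c),
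$$|F_1|+|F_2|-\rho=(|F_1|-\rho)_++(|F_2|-\rho)_+.$$
This is impossible when $0<\rho<|F_1|+|F_2|$. The claim is proved.

For every set $\Gamma$ we have $M_\theta W_F(\Gamma)=W_{F+\theta}(\Gamma)$. Apply (12) to $F$ and to $F+\theta$, with $\theta$ small. It follows that $M_{-\theta}\bar TM_\theta\bar T^{-1}$ preserves $W_F(\Lambda)$. This operator is the multiplier $\bar T(\omega+\theta)/\bar T(\omega)$, which by the claim does not depend on $\omega\in F$. As a function of small $\theta$, it is then continuous and turns sums into products. So for some complex number $x$,
$$\bar T(\omega+\theta)=e^{jx\theta}\,\bar T(\omega)\qquad(\omega\in F,\ \theta\text{ small}).\tag{13}$$

To exclude a fractional or complex delay $x$, put $\phi_n(f)=(\bar T^{-1}f)_n$ for $f\in\ell^2$ with $\operatorname{sp}f\subset F$. By (13), $\phi_0(M_\theta f)=e^{-jx\theta}\phi_0(f)$. The operation (3), which creates a zero at a site $l$, therefore multiplies $\phi_0(f)$ by $1-e^{-j(l+x)\theta}$. For small $\theta\ne0$ this factor is non-zero unless $l=-x$.

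Consider the event that some such $f$ vanishes on $\Lambda\setminus\{-x\}$ and has $\phi_0(f)\ne0$. It is unaffected by finite changes of $\Lambda$, so its probability is 0 or 1. If it were 0, every $\phi_n$ would vanish on $W_K(\Lambda)$ for each compact $K\subset F$. Then $W_K(\Lambda)=\{0\}$, contrary to (1) when $|K|>\rho$. So a.s., for every $n$, some such $f$ vanishes on $\Lambda\setminus\{n-x\}$ and has $\phi_n(f)\ne0$.

If $n\in\Lambda'$, then (12) says that $\phi_n$ vanishes on $W_F(\Lambda)$. Hence $n-x\in\Lambda$. Since $\rho'>0$, the number $x$ is an integer $k$. Also $\Lambda'\subset\Lambda+k$, and $\rho'=\rho$ gives $\Lambda'=\Lambda+k$.

Now (12) says that $\bar Te^{-jk\omega}$ preserves $W_F(\Lambda)$. By the claim, $T=ce^{-jk\omega}$ on $F$. By (5), the sequence $D_n=z_n-ca_{n-k}$ has no spectrum in $F$. It lies in a fixed countable set off the Bernoulli set $\Lambda+k$. Lemma 4 gives (11).

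*Step 3: the case $\rho=0$.* Here $a_0$ and $z_0$ are both discrete. Let $F\Subset\Omega_0$ be an arc with center $\theta$, and take $t$ as in (5). Let $v_1\ne v_2$ be atoms of $\mu$.

For $i=1,2$, let $a^i$ be $a$ with $a_0$ replaced by $v_i$, and draw $z^i$ from the conditional law of $z$ given the input $a^i$. The pair $(a^i,z^i)$ has the law of $(a,z)$ conditioned on $a_0=v_i$. Its law is therefore at most a constant $C_1$ times that of $(a,z)$. Put
$$u=(z^1-z^2)/(v_1-v_2).$$
By (5), $u-t$ has no spectrum in $F$. By the ergodic theorem, $u$ a.s. belongs to the class $\mathcal U$ of Lemma 2, with $w_n=e^{jn\theta}$ and $\Gamma$ empty. This class is countable. So $u$ equals some fixed sequence $\tilde s$ with probability $\beta>0$.

Choose a finite $\mathcal X'$ with $2C_1P(z_0\notin\mathcal X')<\beta$. For each $n$ there is positive probability that $u=\tilde s$ and both $z^1_n,z^2_n\in\mathcal X'$. Hence $\tilde s$ takes only finitely many values. Let $d>0$ be a lower bound for the distances between them.

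We now follow Szegő's argument (see [12]). Apply Lemma 1 to the bounded sequence $M_{-\theta}(\tilde s-t)$, with $Z$ empty and $L$ large. Since $t_n\to0$, we get
$$\Big|\sum_{k=0}^Lq_ke^{jk\theta}\tilde s_{n-k}\Big|<d/2\quad\text{for all large }n.$$
So for large $n$, the value $\tilde s_n$ is a fixed function of the preceding $L$ values. It follows that $\tilde s$ is eventually periodic as $n\to+\infty$, and in the same way as $n\to-\infty$.

Let $N$ be a common period of the two tails. By the ergodic theorem, the forward and backward averages of $z$ along each residue class modulo $N$ have the same limit a.s. The same holds for $z^1$ and $z^2$, and hence for $\tilde s$. Both tails are therefore parts of one periodic sequence. Subtracting it from $\tilde s$ leaves a finitely supported sequence $s$.

A periodic sequence has finite spectrum, so $\hat s=T$ on $F$ outside a finite set. By continuity this holds on all of $F$, and in particular $s\ne0$. By (5), $D=z-s*a$ has no spectrum in $F$. Its terms lie in a fixed countable set, and Lemma 4 gives (11).

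*Step 4: inequality (9).* For each periodic sequence $\pi$, the event $\{D=\pi\}$ is invariant under a power of the shift. The input is ergodic under every power, so $P(D=\pi\mid a)$ is constant. Thus $D$ is independent of $a$.

Choose $k$ with $c=s_k\ne0$. By (11), $z_0=ca_{-k}+\xi$, where $\xi$ is discrete and independent of $a_{-k}$. The mass function of $z_0$ is a convex combination of translates of the mass function of $ca_0$. Convexity of the $\ell^p$ norm gives (9).

By strict convexity, equality requires all the translates that occur to coincide. A non-zero summable function is not invariant under a non-zero translation, so $\xi$ must be constant. Being a sum of independent terms, $\xi$ is constant only if $s$ has one tap and $D_0$ is constant. This gives (10). Conversely, (10) preserves every $A_p$. Q.E.D.

Since $a$ is admissible, Theorem 1 yields a family of criteria indexed by $p>1$:
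$$\begin{aligned}&\text{Max }A_p(z_0)\\&\text{Subject to: }z\text{ maximizes }A_1(z_0)\text{ among admissible sequences.}\end{aligned}\tag{14}$$
When $\rho<B$, problem (14) has solutions, and all of them have the form (10). Neither $\mu$ nor $\rho$ nor the passband enters its statement.

For example, a Bernoulli–Gaussian input with spike probability $0.30$ is recovered through any unknown stable channel that passes 31% of the frequencies. No separation of the spikes is needed, and the passband may have any shape. A discrete input is recovered through every non-zero stable channel, even if its alphabet is dense and its entropy is infinite.

**Corollary 1.1.** Under the assumptions of Theorem 1, if $z_0$ has the law $\mu$, then (10) holds with $|c|=1$. If $\mu$ also has mean zero, then $b=0$.

**Proof:** Equality holds in (8) and (9), which gives (10). Comparing variances and means gives the rest. Q.E.D.

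This extends the principle of [2] to non-invertible channels and nonlinear equalizers, in the range $\rho<B$.

**Corollary 1.2.** Under (i) and (ii) with $\rho<B$, the input is a.s. a function of $y$.

**Proof:** Let $z$ be a conditionally independent copy of $a$ given $y$. It is admissible with $g=h$, and its marginal law is $\mu$. By Corollary 1.1, $a$ is a function of $z$. Since $a$ is also conditionally independent of $z$ given $y$, it is a function of $y$. Q.E.D.

Thus every solution of (14) is the output of a deterministic equalizer. We turn to the other side of the threshold. In the real case ($a$ and $h$ real), absolute continuity refers to Lebesgue measure on the line. In the complex case it refers to the plane.

**Theorem 2.** Assume (i) and (ii), and let $\bar B$ be the measure of the closure of $\Omega$.

(a) If the absolutely continuous part of $\mu$ has mass greater than $B$, then $a_0$ is not a function of $y$. Moreover, some admissible i.i.d. sequence with law $\mu$ violates (10).

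(b) If $\rho>\bar B$, then some admissible sequence violates (8), whatever the type of $\mu$.

**Proof:** (a) Choose a bounded function $\psi\ge0$ of bounded support with $\psi(x)\,dx\le\mu$ and $\alpha=\int\psi>B$. Mark the sites independently, site $n$ with probability equal to the density of $\psi(x)\,dx$ with respect to $\mu$ at $a_n$. The marked set $S$ is Bernoulli($\alpha$).

Put $u_n=a_n1_{n\in S}$ and $v=(S,a-u)$. Given $v$, the symbols on $S$ are independent with density $\psi/\alpha$. Let $M\ge1$ bound this density and the modulus of the points of its support. Fix $B<\beta<\alpha'<\alpha$ and $0<\delta<1/2$.

Suppose that $a_0$ is a function of $y$. Then $u_0$ is a function of $v$ and $h*(u-Eu_0)$. Hence it can be estimated with mean square error less than $\delta^2$ by a bounded Lipschitz function of finitely many of their coordinates. Since $u-Eu_0$ is white, this remains true when $h$ is replaced by a filter $h'$ close enough in $\ell^2$. Choose $h'$ with smooth transform compactly supported in $\Omega$, and real in the real case.

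Use this estimator at the times $1,\dots,N$, replacing convolution with $h'$ by cyclic convolution of length $N$. As $u$ is bounded and $h'\in\ell^1$, the average squared error changes by $o(1)$. The cyclic convolution matrix $C_N$ has eigenvalues $\hat h'(2\pi l/N)$, so its rank is at most $\beta N$ for large $N$.

We obtain an estimate $\tilde u$ of $u^N=(u_1,\dots,u_N)$ that depends only on $v$ and $C_Nu^N$, with $E\|u^N-\tilde u\|^2\le2\delta^2N$. By Markov's inequality and the law of large numbers, the event
$$\|u^N-\tilde u\|\le2\delta\sqrt N,\qquad\#(S\cap[1,N])\ge\alpha'N\tag{15}$$
has probability at least $1/3$ for large $N$.

Condition on $v$, and suppose that the second part of (15) holds. Split the vectors supported on $S\cap[1,N]$ into the kernel of $C_N$ and its orthogonal complement. The kernel has real dimension at least $(\alpha'-\beta)N$. The component of $u^N$ in the complement lies in a ball of radius $M\sqrt N$, and it determines $\tilde u$. On the event (15), the kernel component then lies in a ball of radius $2\delta\sqrt N$.

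A ball of radius $r\sqrt N$ in $\mathbb R^n$ has volume at most $r^ne^{\pi N}$, because $\int e^{-\pi\|x\|^2}dx=1$. Hence (15) has probability at most
$$M^{3N}e^{2\pi N}(2\delta)^{(\alpha'-\beta)N}.$$
For small $\delta$ this tends to zero, a contradiction.

The conditionally independent copy used in Corollary 1.2 is admissible and i.i.d. with law $\mu$. If it satisfied (10), the argument given there would make $a$ a function of $y$.

(b) We use multi-coset sampling, as in [15]. Cover the closure of $\Omega$ by finitely many arcs of total measure less than $\rho$. For large $N$, every coset $\omega+(2\pi/N)\mathbb Z$ then meets that closure in at most $r$ points, where $r<\rho N$.

For each $0\le k<N$ there are smooth $2\pi/N$-periodic functions $C_0,\dots,C_{r-1}$ with
$$\sum_{l<r}C_l(\omega)e^{-jl\omega}=e^{-jk\omega}\quad\text{on the closure of }\Omega.$$
Near any one coset this is a Vandermonde system of at most $r$ equations with distinct nodes, so it has a smooth solution. A partition of unity joins the local solutions.

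The left side is the transform of a rapidly decreasing sequence $u^k$ supported on $\{0,\dots,r-1\}+N\mathbb Z$, and $h*u^k=h_{\cdot-k}$. Define $u^{k+Ni}$ as the shift of $u^k$ by $Ni$. With $U$ independent and uniform modulo $N$, put
$$z_n=\sum_ka_k\,u^{k-U}_{n-U}.$$
This sequence is admissible with $g=h$, and $A_1(z_0)\ge P(z_0=0)\ge1-r/N>1-\rho$. Q.E.D.

**Comment:** For distributions without a singular continuous part, blind recovery is thus possible when $\rho<B$ and impossible when $\rho>B$. For arbitrary distributions and a passband whose boundary has measure zero, the criteria (14) succeed when $\rho<B$ and fail when $\rho>B$. We have not decided the case $\rho=B$. Nor have we decided whether other methods can recover an input with a singular continuous part when $\rho\ge B$ and its absolutely continuous mass is at most $B$.

## ESTIMATION FROM A FINITE RECORD

The criteria (14) concern exact distributions. However, Theorem 1 covers all stationary competitors, so it also applies to limits of solutions computed from finite data.

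Suppose that $\mu$ is known and that $h$ belongs to a known compact set $\mathcal G\subset\ell^1$. An example is the set of all filters dominated by a given summable sequence. For $g\in\mathcal G$ and $z\in\mathbb C^N$, extended by zeros, define
$$J_N(g,z)=\frac1N\sum_{n=1}^N|y_n-(g*z)_n|+d_W(\mu_z,\mu).\tag{16}$$
Here $\mu_z$ is the empirical distribution of $z_1,\dots,z_N$, and $d_W$ is the Wasserstein distance of order one. The cost is continuous, and it tends to infinity with $\|z\|$, so it has a minimizer. It contains no test of independence.

**Theorem 3.** Assume (i) and (ii) with $\rho<B$ and $h\in\mathcal G$. For every $\delta>0$ there are $\varepsilon>0$ and $K$, depending on $\delta,\mu,h,\mathcal G$, such that the following holds a.s. for all large $N$. Every pair $(g,z)$ with $J_N(g,z)\le\varepsilon$ satisfies
$$\min_{|c|=1,\ b,\ |k|\le K}\ \frac1N\sum_{n=1}^N|z_n-ca_{n-k}-b|\le\delta.\tag{17}$$
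Moreover $J_N(h,(a_1,\dots,a_N))\to0$ a.s., so the minimizers of $J_N$ eventually satisfy (17).

**Proof:** Call a realization of $a$ *typical* if the following averages over $1\le n\le N$ converge to their expected values:

- the empirical laws of the blocks of each finite length;
- the averages of $|a_{n-k}|$, for each $k$;
- the averages of $\sum_{|l|>r}|h_la_{n-l}|$, for each $r$.

By the ergodic theorem, almost every realization is typical. For such a realization, $d_W(\mu_a,\mu)\to0$. Truncating $h$ shows that the symbols outside $[1,N]$ contribute $o(1)$ to the first term of (16). This proves that $J_N(h,(a_1,\dots,a_N))\to0$.

Suppose that the first assertion fails for some $\delta$. Then for each $i$ there are a typical realization $a^i$, an arbitrarily large $N_i$, and a pair $(g_i,z^i)$ of cost at most $1/i$ that violates (17) with $K=i$. Choose the $N_i$ so large that the countably many limits above also hold along the sequence $(a^i,N_i)$.

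Pass to a subsequence on which $g_i\to g$ in $\ell^1$ and the empirical block laws of $(a^i,z^i)$ converge. This is possible because both marginals converge to $\mu$. The limit is the law of a stationary pair $(a,z)$, where $a$ is i.i.d. with law $\mu$ and $z_0$ has law $\mu$.

The marginals converge together with their first absolute moments. Hence averages of continuous functions of finitely many coordinates, of at most linear growth, also converge. Truncating $h$ and $g$, and then removing the truncation, we obtain $E|(h*a)_0-(g*z)_0|=0$.

So $z$ is admissible, and Corollary 1.1 gives (10) with $|c|=1$. The averages of $|z^i_n-ca^i_{n-k}-b|$ then tend to zero. For large $i$ this contradicts the choice of $z^i$. Q.E.D.

The proof gives no rate of convergence, and we make no claim about local minima of (16) or the computation needed to minimize it.

## EFFECT OF ADDITIVE NOISE

Suppose that $y_n+e_n$ is observed, and let $\tilde J_N$ be the cost (16) computed from these data. The noise $e_n$ may have any distribution, and may even depend on the input.

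**Corollary 3.1.** Under the assumptions of Theorem 3, and with its $\varepsilon$ and $K$, the following holds a.s. for all large $N$. If $\frac1N\sum_{n=1}^N|e_n|\le\varepsilon/3$, then every minimizer of $\tilde J_N$ satisfies (17).

**Proof:** We have $|\tilde J_N-J_N|\le\varepsilon/3$ everywhere. A minimizer of $\tilde J_N$ therefore has
$$J_N\le J_N(h,(a_1,\dots,a_N))+2\varepsilon/3,$$
which is at most $\varepsilon$ for large $N$. Q.E.D.

Thus, below the threshold, the limiting error of this blind estimator tends to zero with the noise level. In the situation of Theorem 2(a) the behavior is different. There $E|a_0-E(a_0\mid y)|^2>0$, and for noise independent of the input this number bounds from below the mean square error of every estimator of $a_0$, however weak the noise.
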